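# A LOG-STAR MINIMAX RATE FOR DEBIASING PROVIDER SHAPLEY VALUES OF RIDGE-REGULARIZED GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that pays content providers by Shapley value would like to pay for what their data would have contributed had all of it been shown. SHADE estimates this *full-exposure value* for utilities that are linear in the labels, and leaves retrained models open. We find the minimax error for smooth ridge-regularized generalized linear models, up to the constant in its exponent. Consider $N$ points in dimension $d\le N$ with bounded second-moment matrices, a Lipschitz validation utility, and fixed regularization and exposure rate. The worst-case error in a provider's value is

$$\sqrt{d/N}\;\cdot\;2^{-\Theta(\log^* d)},$$

where $\log^*$ is the iterated logarithm. Values are therefore consistently estimable even at $d=N$, where retraining on doubly robust labels is inconsistent. Yet error $\alpha$ then requires $N$ to be a tower of exponentials of height $\Theta(\log(1/\alpha))$. The upper bound is doubly robust and comes from simulating gradient descent on labels that were never observed. The lower bound holds for confidence-weighted logistic regression at every exposure rate below one, and already for ranking two providers. The results are asymptotic and worst-case over features.

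## 1 INTRODUCTION

Data Shapley divides the performance of a trained model among the sources of its data (Ghorbani & Zou, 2019). In recommendation, a label exists only if the platform showed the item. Consider two providers with equally useful catalogs, one promoted and one neglected. A valuation computed from the log confuses their usefulness with their visibility. The quantity of interest is the value each would have had under full exposure.

Anonymous (2026) estimate this quantity with SHADE, which replaces every label by a doubly robust estimate before computing KNN-Shapley values. Their guarantees rest on linearity: an unbiased input to a linear map gives an unbiased output. They leave open the valuations that retrain a model on each coalition.

The natural extension is to retrain on the doubly robust labels. This *plug-in* estimator has worst-case error of order $\sqrt{d/N}$. That suffices for small models. If each long-tail item has its own parameters and a handful of candidate interactions, however, then $d$ is proportional to $N$ and the error does not vanish. In that regime the full-exposure model itself cannot in general be recovered. Can its value still be recovered, and how well?

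It can, but only just. The plug-in rate can always be improved by an unbounded factor, and the best possible factor is $2^{\Theta(\log^*d)}$. The reason is the same on both sides. Each step of gradient descent can be debiased at the cost of exponentiating the noise level, and $L$ steps reduce the error by $2^{-\Theta(L)}$. Conversely, one well-conditioned logistic regression can contain $L$ nested secret-sharing schemes. Each scheme makes the secret exponentially harder to see, while reducing its effect on the utility by only a constant factor.

**Contributions.** Under the assumptions of Section 3:

1. **Method** (Section 4): we construct a doubly robust estimator of retrained provider values that is consistent for all $d\le N$. It needs no distributional assumption on the features and no model for relevance when the propensities are correct.
2. **Minimax rate** (Theorems 5.1–5.3): we prove the upper and lower bounds $\sqrt{d/N}\,2^{-\Theta(\log^*d)}$.
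3. **Consequences** (Propositions 5.4 and 5.5): the plug-in estimator is not rate-optimal, but is within $2^{O(\log^*d)}$ of optimal. Sums of point-level Shapley values can fail to be estimable even for $d=1$.

## 2 RELATED WORK

Four lines of work lead to this result.

*Valuation and debiasing.* We use the observation model and the AIPW labels (Robins et al., 1994) of SHADE, which builds on KNN-Shapley (Jia et al., 2019). Corrected losses are standard in recommendation (Schnabel et al., 2016) and under label noise (Natarajan et al., 2013). They make the training objective unbiased, which does not make the utility of its minimizer unbiased.

*Functional estimation.* Lepski et al. (1999) and Cai & Low (2011) obtain logarithmic rates for separable nonsmooth functionals. Koltchinskii & Zhilova (2021) treat general smooth functionals when the parameter is consistently estimable. Kong & Valiant (2018) estimate attainable accuracy from few labels, and Celentano & Wainwright (2023) debias missing-data estimators in proportional dimension, both under random-design assumptions. Our functional is nonseparable and implicitly defined, and our design is arbitrary.

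*Reductions between experiments.* The closest technique is that of Lou et al. (2025). They use signed kernels to transform a Gaussian observation into one with a smoothly transformed mean, up to an error in total variation. Our scalar step also starts from a signed kernel, of the deconvolution type of Stefanski & Carroll (1990). It makes the output noise exactly Gaussian and moves all error into the hidden mean, so the step can be iterated. To handle $d\ll N$ we combine Maurey sampling (Pisier, 1981) with the barrier of Batson et al. (2012), used on random vectors as in Srivastava & Vershynin (2013).

*Secret sharing.* Bogdanov et al. (2016) derive secret sharing from lower bounds on approximate degree. Our scheme comes from the collision problem (Aaronson & Shi, 2004), through the small-range distributions of Zhandry (2012) and the Maiorana–McFarland encoding (McFarland, 1973). What we add is its unbounded nesting inside one strongly convex problem.

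## 3 SETUP: RETRAINING UNDER SELECTIVE EXPOSURE

Candidate $i\in[N]$ has known features $\mathbf x_i\in\mathbb R^d$, a confidence weight $\kappa_i\in[0,1]$, a label $y_i\sim\mathrm{Bern}(r_i)$ and an exposure $e_i\sim\mathrm{Bern}(\pi_i)$. The log contains $(e_i,e_iy_i)$. The relevance vector $r\in[0,1]^N$ is unknown and unrestricted.

**Retrained utility.** For $\lambda>0$ and $S\subseteq[N]$, define

$$w_S(y)=\arg\min_w\ \frac1N\sum_{i\in S}\kappa_i\big[\Psi(\langle w,\mathbf x_i\rangle)-y_i\langle w,\mathbf x_i\rangle\big]+\frac\lambda2\|w\|^2,\qquad u_y(S)=\frac1Q\sum_{q=1}^Q\psi_q(\langle w_S(y),\mathbf x_q\rangle).\tag{1}$$

Logistic regression has $\Psi(z)=\log(1+e^z)$. The function $\psi_q$ scores the known validation query $\mathbf x_q$, for example by log-likelihood.

**Players.** The candidates are partitioned among providers, and a coalition of providers trains on all of their candidates. Let $\phi_p(y)$ be the Shapley value of provider $p$ in this game. As in SHADE, the oracle is $\phi_p^\star=\mathbb E\,\phi_p(y)$. We call the features, weights, losses, queries and partition the *design*.

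**Assumption 1** (Regularity and identification).

- (i) $\Psi$ is convex, $\Psi'$ is 1-Lipschitz, and each $\psi_q$ is 1-Lipschitz.
- (ii) $\frac1N\sum_i\kappa_i\mathbf x_i\mathbf x_i^\top\preceq I$ and $\frac1Q\sum_q\mathbf x_q\mathbf x_q^\top\preceq I$.
- (iii) All $y_i$ and $e_i$ are independent.
- (iv) The nuisance estimates $\hat m_i\in[0,1]$ and $\hat\pi_i\in[\varepsilon,1]$ are fixed, for example fitted on a separate sample.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. When every $\pi_i$ equals a known $\pi$, the minimax error is

$$\mathfrak R(N,d)=\sup_{\text{design}}\ \inf_{\hat\phi}\ \sup_r\ \max_p\|\hat\phi_p-\phi^\star_p\|_{L^2},$$

over designs satisfying Assumption 1. Finally, $\log^*d$ is the number of times $\log_2$ must be applied to $d$ to reach a value at most one.

## 4 METHOD: TRAINING UNDER A GAUSSIAN MASK

We start from the doubly robust label and its bias,

$$v_i=\hat m_i+\frac{e_i(y_i-\hat m_i)}{\hat\pi_i},\qquad b_i:=\mathbb Ev_i-r_i=(\hat m_i-r_i)\frac{\hat\pi_i-\pi_i}{\hat\pi_i}.\tag{2}$$

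Throughout, $Z$ denotes a standard Gaussian vector. A *$\tau$-view* of a hidden random vector $\Theta$ is an observed vector $\Theta+\tau Z$ with $Z$ independent of $\Theta$. The estimator maintains an exact view of a hidden vector that stays close to the full-exposure training trajectory.

**Masking the labels.** We read $v_i$ as the signed measure $v_i\delta_1+(1-v_i)\delta_0$. Convolving with a very wide Gaussian, plus a rare outlier of small variance, turns it into a probability density (Lemma B.1). One draw per point gives a view of a slightly perturbed, fully exposed label vector.

**Training under the mask.** Call $G:\mathbb R^D\to\mathbb R^D$ a *layer* if

$$G(\theta)=\sum_j\mathbf b_j\,\sigma_j(\langle\mathbf a_j,\theta\rangle),\qquad\sum_j\mathbf a_j\mathbf a_j^\top\preceq I,\quad\sum_j\mathbf b_j\mathbf b_j^\top\preceq I,\tag{3}$$

with finitely many 1-Lipschitz functions $\sigma_j$. A layer is 1-Lipschitz. Up to scaling, a gradient step for Equation 1 is a layer, and so is the utility. Proposition B.4 turns a $\tau$-view of $\theta$ into an $\exp(\tau^{51})$-view of a vector within $\sqrt D/\tau$ of $G(\theta)$ in $L^2$.

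**Reading out the value.** For each coalition we simulate $\lfloor\frac13\log^*d\rfloor$ gradient steps and then the utility. The mask is now enormous, but it affects only one coordinate of the output and is still negligible against $\sqrt d$. The estimate $\hat\phi$ is the Shapley value of the estimated game. Appendix B.3 gives the full procedure.

## 5 THEORY

Appendix B contains all proofs.

**Theorem 5.1** (Minimax rate). *Fix $\lambda>0$ and $\pi\in(0,1)$. There are $c,C>0$ depending only on $(\lambda,\pi)$, a threshold $d_0(\pi)$, and an absolute constant $C_0$ such that, for $d_0\le d\le N$,*

$$c\,\sqrt{\frac dN}\,\big[C_0(1+\lambda)\big]^{-2\log^*d}\ \le\ \mathfrak R(N,d)\ \le\ C\,\sqrt{\frac dN}\,(1+\lambda)^{-\frac16\log^*d}.$$

At $d=N$ the error tends to zero, but more slowly than any fixed iterate of the logarithm. The upper bound extends to nonuniform exposure and estimated nuisances.

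**Theorem 5.2** (Doubly robust recovery). *Under Assumption 1, suppose the estimator is given a number $\beta\ge\max_i|b_i|$. Then*

$$\max_p\|\hat\phi_p-\phi_p^\star\|_{L^2}\le C\left(\sqrt{\frac dN}\,(1+\lambda)^{-\frac16\log^*d}+\beta+\sqrt{\frac{\beta d}N}\right),$$

*where $C$ depends only on $\lambda$ and $\varepsilon$. One may take $\beta=0$ if $\hat\pi=\pi$ or $\hat m=r$.*

The lower bound holds for a task easier than estimation.

**Theorem 5.3** (Two providers cannot be ranked). *Fix $\lambda>0$, $\pi\in(0,1)$ and $d_0(\pi)\le d\le N$, with all $\pi_i=\pi$. There is a design satisfying Assumption 1, with two providers, weighted logistic regression and validation log-likelihood as utility, that has the following property. For every rule that names a provider from the log, there is $r\in\{0,1\}^N$ such that*

$$|\phi_1^\star-\phi_2^\star|\ge c(\lambda,\pi)\sqrt{d/N}\,\big[C_0(1+\lambda)\big]^{-2\log^*d}$$

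*and the rule names the less valuable provider with probability at least $0.47$.*

The theorem applies even when 99% of the labels are exposed and the training problem has condition number close to one. For small $\pi$, the weights are unnecessary (Remark B.7).

**How good is the direct extension of SHADE?** Let $\phi(v)$ be the Shapley value obtained by using $v$ in place of $y$ in Equation 1.

**Proposition 5.4** (Plug-in error). *Under Assumption 1,*

$$\max_p\|\phi_p(v)-\phi_p^\star\|_{L^2}\le\frac2\lambda\Big(\max_i|b_i|+\frac1\varepsilon\sqrt{d/N}\Big).$$

*For $d\le N$ and $\hat\pi_i=\pi_i=\pi$, there is a design on which, for every $\hat m$, some $r$ gives bias at least $\frac{1-\pi}{2(1+\lambda)}\sqrt{d/N}$.*

With Theorem 5.1, this places the worst-case plug-in error a factor $2^{\Theta(\log^*d)}$ above the optimum.

**Providers must enter the game as units.** One could instead make every point a player and add up the values of a provider's points. That total can be impossible to estimate.

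**Proposition 5.5** (Point-level totals). *Fix $\lambda>0$, $\pi\in(0,1)$ and $d=1$, with all $\pi_i=\pi$. For all large odd $N$ there is a design satisfying Assumption 1, with singleton players, and a set $A$ of points, such that every estimator of $\sum_{i\in A}\phi_i^\star$ has worst-case $L^2$ error at least $c(\lambda,\pi)>0$.*

## 6 CONCLUSION

For the models of Equation 1, selective exposure does not destroy provider values, even when the number of parameters equals the number of points. The information that survives is extremely hard to extract: in the worst case, no method beats retraining on doubly robust labels by more than $2^{O(\log^*d)}$. A substantially better guarantee must assume more about the features, the relevance function or the utility.

# APPENDIX

## A LIMITATIONS AND FUTURE WORK

The constants are very large and $\log^*d\le5$ for any real dataset. Theorem 5.1 therefore describes a limit on general guarantees, and we do not propose the estimator for practical use. The exponents of its two bounds differ. The lower bound uses adversarial features, and random designs may allow much faster rates. The error is measured separately for each provider, so the bound is informative only for providers whose values exceed it. Unweighted logistic regression at high exposure, nonconvex learners and unmeasured confounding remain open.

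## B PROOFS

Auxiliary notation is local to each argument. We use two elementary operations on a $\tau$-view $V$ of $\Theta$, with fresh noise $Z'$.

- *Splitting.* The vectors $V\pm\tau Z'$ are $\sqrt2\tau$-views of $\Theta$ with independent noises.
- *Topping up.* If $\|A\|\le\alpha$, then $AV+\tau(\alpha^2I-AA^\top)^{1/2}Z'$ is an $\alpha\tau$-view of $A\Theta$.

### B.1 Making signed kernels positive

For $s\ge100$, let $\zeta_s$ be $s$ times a standard Laplace variable with probability $s^{-4}$, and zero otherwise. Then $\mathbb E\zeta_s=0$ and $\mathbb E\zeta_s^2=2/s^2$. Let $g_s$ be the density of $\zeta_s+sZ$.

**Lemma B.1** (Masking). *Let $\nu$ be a signed measure on $[-B,B]$ of total mass one and total variation $\|\nu\|$, with $B\le\sqrt s$. Then, for every $o\in\mathbb R$,*

$$\left|\frac{(\nu*g_s)(o)}{g_s(o)}-1\right|\le\frac{2B\|\nu\|}{\sqrt s}.$$

*In particular, $\nu*g_s$ is a probability density if the right side is at most one.*

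*Proof.* Let $\varphi$ be the standard normal density and $f(x)=\frac12\mathbb Ee^{-|x-Z|}$. Then $|f'|\le f$, and $f(x)\ge e^{-|x|}/6$ by Jensen's inequality. The density of $\zeta_s/s+Z$ is $g=(1-s^{-4})\varphi+s^{-4}f$.

Put $R=4\sqrt{\ln s}\ge8$. For $|x|\le R$ we have $|\varphi'|\le R\varphi$. For $|x|>R$,

$$|\varphi'(x)|\le e^{|x|-x^2/2}\le e^{-|x|}e^{-x^2/4}\le s^{-4}e^{-|x|}\le6s^{-4}f(x).$$

So $|g'|\le Rg$ everywhere, and $|(\ln g_s)'|\le R/s\le s^{-1/2}$. Thus $|g_s(o-t)/g_s(o)-1|\le2B/\sqrt s$ for $|t|\le B$. Integrate against $\nu$. □

**Lemma B.2** (Scalar step). *Let $m,t,B\ge1$ and let $f:\mathbb R\to[-B,B]$ be 1-Lipschitz. Suppose $s\ge B^2\exp(C_1m^2t^2)$, where $C_1$ is a large absolute constant. There is a Markov kernel that, for every $\vartheta$, maps $\mathcal N(\vartheta,t^2)$ to the law of $f(\vartheta)+\mathcal E+sZ$, where $Z$ is independent of $\mathcal E$ and $\mathbb E\mathcal E^2\le2/m^2$.*

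*Proof.* Let $\xi$ have density $J(x)\propto(\sin(mx)/x)^4$. It has mean zero and variance $3/(4m^2)$. Its characteristic function $\hat J$ vanishes outside $[-4m,4m]$, and $|\hat J|,|\hat J'|\le1$.

Define the real function $k$ by $\hat k(\omega)=\hat J(\omega)e^{t^2\omega^2/2}$. Then $\int k=1$, and the convolution of $k$ with $\mathcal N(0,t^2)$ is $J$. By Cauchy–Schwarz and Plancherel,

$$\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)\le\exp(Cm^2t^2).$$

On input $x$, draw the output from

$$o\mapsto\int k(u)\,g_s\big(o-f(x+u)\big)\,du.$$

This is a probability density by Lemma B.1, applied to the image of $k(u)\,du$ under $u\mapsto f(x+u)$. If $x\sim\mathcal N(\vartheta,t^2)$, Fubini's theorem shows that the output has exactly the law of $f(\vartheta+\xi)+\zeta_s+sZ$. Take $\mathcal E=f(\vartheta+\xi)-f(\vartheta)+\zeta_s$. Its second moment is at most $3/(4m^2)+2/s^2\le2/m^2$. □

### B.2 Simulating one layer

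A layer may have far more than $D$ terms. We first reduce their number while controlling the operator norm.

**Lemma B.3** (Sampling with rare rejections). *Let $\mathbf z_1,\dots,\mathbf z_{mD}\in\mathbb R^{2D}$ be i.i.d. with $\mathbb E\mathbf z\mathbf z^\top=I/(2D)$. There are indicators $I_t$, determined by $\mathbf z_1,\dots,\mathbf z_t$, such that $\mathbb P(I_t=0\mid\mathbf z_1,\dots,\mathbf z_{t-1})\le1/m$ and $\sum_tI_t\mathbf z_t\mathbf z_t^\top\preceq3m^2I$.*

*Proof.* For symmetric $M\prec uI$, put $\Phi^u(M)=\operatorname{tr}(uI-M)^{-1}$. For $u'>u$, put

$$U(\mathbf z)=\frac{\mathbf z^\top(u'I-M)^{-2}\mathbf z}{\Phi^u(M)-\Phi^{u'}(M)}+\mathbf z^\top(u'I-M)^{-1}\mathbf z.$$

Lemma 3.3 of Batson et al. (2012) states that $U(\mathbf z)\le1$ implies $M+\mathbf z\mathbf z^\top\prec u'I$ and $\Phi^{u'}(M+\mathbf z\mathbf z^\top)\le\Phi^u(M)$.

Start from $M=0$ and $u=2m$, so that $\Phi=D/m$. At each step take $u'=u+m/D$, and add $\mathbf z_t\mathbf z_t^\top$ exactly when $U(\mathbf z_t)\le1$. The potential never increases. Since $\Phi^u-\Phi^{u'}\ge(u'-u)\operatorname{tr}(u'I-M)^{-2}$, the conditional mean of $U(\mathbf z_t)$ is at most $(D/m+D/m)/(2D)=1/m$. Markov's inequality bounds the rejection probability. The final barrier is $2m+m^2\le3m^2$. □

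**Proposition B.4** (Layer simulation). *There is an absolute $\tau_*\ge500$ with the following property. For every $\tau\ge\tau_*$ and every layer $G$ on $\mathbb R^D$, there is a Markov kernel that, for every $\theta$, maps $\mathcal N(\theta,\tau^2I)$ to the law of*

$$G(\theta)+\mathcal E+\exp(\tau^{51})Z,\qquad Z\text{ independent of }\mathcal E,\quad\mathbb E\|\mathcal E\|^2\le D/\tau^2.$$

*Proof.* Put $B=\tau^4$ and $m=\lceil\tau^{12}\rceil$. Split the input into a pilot $\bar\theta$ and a second view $V$. Then $\Delta=\theta-\bar\theta\sim\mathcal N(0,2\tau^2I)$. Conditionally on $\bar\theta$, the vector $V-\bar\theta$ is a $\sqrt2\tau$-view of $\Delta$.

*Normalization.* The stacked vectors $(\mathbf a_j,\mathbf b_j)$ have outer products summing to at most $2I$. Delete zero vectors, and add terms with $\sigma_j=0$ until the sum is exactly $2I$. Let $n_j=\|(\mathbf a_j,\mathbf b_j)\|$ and $\mathbf z_j=(\alpha_j,\beta_j)=(\mathbf a_j,\mathbf b_j)/n_j$. Draw $j$ with probability $n_j^2/(4D)$, so that $\mathbb E_j\mathbf z_j\mathbf z_j^\top=I/(2D)$. Define

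$$f_j(x)=\frac{\sigma_j(\langle\mathbf a_j,\bar\theta\rangle+n_jx)-\sigma_j(\langle\mathbf a_j,\bar\theta\rangle)}{n_j}.$$

Each $f_j$ is known, is 1-Lipschitz and vanishes at zero. Moreover,

$$G(\theta)-G(\bar\theta)=4D\,\mathbb E_j\big[\beta_jf_j(\langle\alpha_j,\Delta\rangle)\big].$$

Testing against unit vectors and using Cauchy–Schwarz gives, for any scalars $c_j$,

$$\|4D\,\mathbb E_j[\beta_jc_j]\|^2\le8D\,\mathbb E_jc_j^2.\tag{4}$$

*Clipping.* Let $\bar f_j$ be $f_j$ clipped to $[-B,B]$. Then $|f_j(x)-\bar f_j(x)|\le x^2/B$. Since $\mathbb E\langle\alpha_j,\Delta\rangle^4\le12\tau^4$, Equation 4 bounds the mean squared error of this replacement by $96D\tau^{-4}$.

*Sampling.* Draw $j_1,\dots,j_{mD}$ independently and apply Lemma B.3. Consider

$$Y=\frac4m\sum_tI_t\,\beta_{j_t}\bar f_{j_t}(\langle\alpha_{j_t},\Delta\rangle).$$

Condition on $\bar\theta$, and split each summand into its conditional mean given the past and a martingale difference. By Equation 4, the sum of the conditional means differs from $4D\,\mathbb E_j[\beta_j\bar f_j]$ by at most $8DB^2/m$ in squared norm. The martingale part has second moment at most $16DB^2/m$. Both bounds are $O(D\tau^{-4})$.

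*Simulation.* Condition also on the sampled indices. Let $\mathsf A$ and $\mathsf B$ have the accepted $\alpha_{j_t}$ and $\beta_{j_t}$ as rows. Both have norm at most $2m$. Topping up gives a $3m\tau$-view of $\mathsf A\Delta$, whose noise coordinates are independent.

Apply Lemma B.2 to each coordinate, with its function $\bar f_{j_t}$ and $s=\exp(\tau^{51})/8$. This is allowed for large $\tau$, because $m^2(3m\tau)^2=O(\tau^{50})$. Multiply the result by $\frac4m\mathsf B^\top$, which has norm at most 8, top up, and add $G(\bar\theta)$.

The output is $G(\bar\theta)+Y+\mathcal E'+\exp(\tau^{51})Z$ in law, with $\mathbb E\|\mathcal E'\|^2\le64\cdot mD\cdot2/m^2$. The last noise is standard Gaussian conditionally on all the other terms, hence independent of them. The total mean squared error is $O(D\tau^{-4})$, which is at most $D/\tau^2$ for large $\tau$. □

### B.3 Proof of Theorem 5.2

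Fix a set $S$ of candidates and discard its points of weight zero. Constants depend only on $\lambda$ and $\varepsilon$.

*Training as a composition of layers.* Put $\theta=\sqrt Nw$, $\mathbf a_i=\sqrt{\kappa_i/N}\,\mathbf x_i$ and $\sigma_i(t)=\sqrt{\kappa_i}\,\Psi'(t/\sqrt{\kappa_i})$. Define $A$ by $Ay=\sum_{i\in S}\sqrt{\kappa_i}\,y_i\mathbf a_i$. Then $\|A\|\le1$ and $\|A\|_F^2\le d$. The trained model is $\theta^*(Ay)$, where $\theta^*(h)$ solves

$$\lambda\theta+\sum_{i\in S}\mathbf a_i\sigma_i(\langle\mathbf a_i,\theta\rangle)=h.$$

By strong convexity, $\theta^*$ is $1/\lambda$-Lipschitz. A gradient step is

$$F(\theta,h)=\left(\frac{\theta+h-\sum_{i\in S}\mathbf a_i\sigma_i(\langle\mathbf a_i,\theta\rangle)}{1+\lambda},\ h\right).$$

The difference quotients of each $\sigma_i$ lie in $[0,1]$. Hence $F$ contracts in $\theta$ by the factor $1/(1+\lambda)$, and it is nonexpansive in the norm $\max(\lambda\|\theta\|,\|h\|)$.

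A linear map of norm at most one is a layer. So is a convex combination of layers: a coefficient $t$ is absorbed by scaling $\mathbf a_j,\mathbf b_j$ by $\sqrt t$ and using $\sqrt t\,\sigma_j(\cdot/\sqrt t)$. The linear part of $F$ has norm at most 2 and the remainder is a layer. Thus $F/3$ is a layer on $\mathbb R^{2d}$.

The scaled utility is

$$\sqrt N\,u=\sum_qQ^{-1/2}\,\tilde\psi_q(\langle\mathbf x_q/\sqrt Q,\theta\rangle),\qquad\tilde\psi_q(t)=\sqrt{N/Q}\;\psi_q(t\sqrt{Q/N}).$$

Placed in the first coordinate, it is also a layer. In particular, for all real label vectors $y,y'$,

$$|u_y(S)-u_{y'}(S)|\le\frac{\|A(y-y')\|}{\lambda\sqrt N}.\tag{5}$$

*Step 1: masking.* Set

$$L=\lfloor\tfrac13\log^*d\rfloor,\qquad s=\max(\tau_*,144/\varepsilon^2)\,(1+\lambda)^{L/2},\qquad\tilde v_i=\frac{v_i+\beta}{1+2\beta}.$$

Since $v_i\in[1-1/\varepsilon,1/\varepsilon]$, the measure $\nu_i=\tilde v_i\delta_1+(1-\tilde v_i)\delta_0$ has total variation at most $2/\varepsilon$. By Lemma B.1 we may draw $O_i$ from $\nu_i*g_s$, independently over $i$.

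The mean $\tilde r_i=\mathbb E\tilde v_i=(r_i+b_i+\beta)/(1+2\beta)$ lies in $[0,1]$ and within $2\beta$ of $r_i$. Averaging over the log, $O$ has exactly the law of

$$\tilde y+\zeta+sZ,\qquad\tilde y_i\sim\mathrm{Bern}(\tilde r_i),\quad\zeta_i\sim\zeta_s,\tag{6}$$

with all variables independent. The remaining steps use only $O$ and fresh randomness, so we analyze them under Equation 6.

*Step 2: simulation.* Fix $\tilde y$ and put $h=A\tilde y$. Topping up $AO$ gives an $s$-view of $\tilde h=h+A\zeta$, where $\mathbb E\|\tilde h-h\|^2\le2d/s^2$. Split it into a pilot $\bar h$ and a $\tau_0$-view $V$, with $\tau_0=\sqrt2s$. The starting point $\theta_0=\theta^*(\bar h)$ satisfies $\|\theta_0-\theta^*(h)\|_{L^2}\le Cs\sqrt d$. Conditionally on $(\zeta,\bar h)$, the pair $(\theta_0+\tau_0Z',V)$ is a $\tau_0$-view of $\Theta_0=(\theta_0,\tilde h)$.

Apply Proposition B.4 to $F/3$ and multiply the output by 3. Do this $L$ times. Using the proposition conditionally on the hidden history gives $\tau_l$-views of hidden vectors $\Theta_l$ with

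$$\tau_{l+1}=3\exp(\tau_l^{51}),\qquad\|\Theta_{l+1}-F(\Theta_l)\|_{L^2}\le3\sqrt{2d}/\tau_l.$$

Finally apply the proposition to the utility layer. Let $\hat u(S)$ be the first output coordinate divided by $\sqrt N$.

Since $F$ is nonexpansive, the errors between $\Theta_l$ and $F^l(\theta_0,h)$ add, and $\sum_l1/\tau_l\le2/\tau_0$. Therefore

$$\sqrt N\,\|\hat u(S)-u_{\tilde y}(S)\|_{L^2}\le C\sqrt d\,\Big(\frac s{(1+\lambda)^L}+\frac1s\Big)+\tau_{L+1}.$$

As $\tau_l\ge500$, we have $\tau_{l+1}\le2^{2^{\tau_l}}$. Hence $\log^*\tau_{L+1}\le2L+2+\log^*\tau_0=(\frac23+o(1))\log^*d$. So $\tau_{L+1}\le\log_2d$ for large $d$, and $\tau_{L+1}\le Cd^{1/4}$ for all $d$. For every $\tilde y$ we conclude

$$\|\hat u(S)-u_{\tilde y}(S)\|_{L^2}\le\Xi:=C\sqrt{d/N}\,(1+\lambda)^{-\frac16\log^*d}.\tag{7}$$

*Step 3: concentration of the oracle.* Let $\tilde y'$ be an independent copy of $\tilde y$. Write $W^a=g_s(\cdot-a)$ and $\bar W_i=\tilde r_iW^1+(1-\tilde r_i)W^0$. By Lemma B.1, these densities all lie between $\frac23g_s$ and $\frac43g_s$. Hence

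$$W^{\tilde y_i}+W^{\tilde y_i'}-\bar W_i$$

is a probability density. If each $O_i$ is drawn from it, both $(\tilde y,O)$ and $(\tilde y',O)$ follow Equation 6. Equation 7 then gives $\|u_{\tilde y}(S)-u_{\tilde y'}(S)\|_{L^2}\le2\Xi$. So $u_{\tilde y}(S)$ has standard deviation at most $\sqrt2\,\Xi$, and

$$\|\hat u(S)-\mathbb Eu_{\tilde y}(S)\|_{L^2}\le3\Xi.$$

This last bound depends only on the marginal law of $O$, so it holds for the actual estimator.

*Step 4: nuisance bias.* Couple $y_i$ and $\tilde y_i$, independently over $i$, so that they differ with probability at most $2\beta$. Then $\mathbb E\|A(y-\tilde y)\|^2\le4\beta^2N+2\beta d$. By Equation 5,

$$|\mathbb Eu_y(S)-\mathbb Eu_{\tilde y}(S)|\le\big(2\beta+\sqrt{2\beta d/N}\big)/\lambda.$$

A Shapley value is a convex combination of differences of two coalition utilities. By Minkowski's inequality, its error is at most twice the largest coalition error. □

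### B.4 Sharing one bit

A *sharing* of size $m$ and privacy $k$ consists of a matrix $H\in\mathbb R^{m\times m}$ with $\|H\|\le1$ and two laws $\mathcal P_{+1},\mathcal P_{-1}$ on $\{\pm1\}^m$. We require that any $k$ coordinates have the same distribution under both laws, and that $H\mathbf s$ is an integer vector on their supports.

Let $P(\mathbf s)$ be the fraction of positive entries of $H\mathbf s$. We say that $\mathbf s$ *encodes* $+1$ if $P(\mathbf s)\ge1/8$, and *encodes* $-1$ if $P(\mathbf s)\le1/16$.

The *parity sharing* has $m=2$, $k=1$ and $H=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$. Its laws are uniform on equal pairs for $+1$ and on unequal pairs for $-1$. It always encodes its bit.

**Lemma B.5** (Collision sharing). *For every sufficiently large power of two $k$, there is a sharing of size $k^{12}$ and privacy $k$ such that a draw from $\mathcal P_{\pm1}$ encodes $\pm1$ with probability at least $1-9/k$.*

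*Proof.* Let $n=k^6$, let $\chi$ be the $n\times n$ Sylvester–Hadamard matrix, and put $H=(\chi\otimes\chi)/n$, which is orthogonal. To a function $g:[n]\to[n]$ associate the shares $\mathbf s(i,a)=\chi(g(i),a)$. Then

$$(H\mathbf s)(b,j)=\sum_{i:\,g(i)=j}\chi(b,i).$$

If $g$ takes at most $n/16$ values, $\mathbf s$ encodes $-1$. At least half of each column of $\chi$ is positive. So if $n/4$ or more values have exactly one preimage, $\mathbf s$ encodes $+1$.

Let $\mathcal D_\infty$ be the uniform law on $g$. Under it, the number of values with one preimage has mean at least $n/e$, and changing one $g(i)$ changes that number by at most 2. By McDiarmid's inequality, $\mathcal D_\infty$ encodes $+1$ except with probability $e^{-n/200}$. Let $\mathcal D_t$ be the law of the composition of independent uniform maps $[n]\to[t]\to[n]$. For $k\ge16$, $\mathcal D_{k^5}$ always encodes $-1$.

Prescribe the values of $g$ at $k$ distinct inputs. Under $\mathcal D_t$ this event has probability $p(1/t)$, where

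$$p(x)=\sum_\Pi n^{-|\Pi|}\,x^{k-|\Pi|}\prod_{i<|\Pi|}(1-ix).$$

The sum runs over partitions $\Pi$ of the inputs on whose blocks the prescribed values are constant. This polynomial has degree at most $k$, and $p(0)=n^{-k}$ is the probability under $\mathcal D_\infty$.

Now let $p$ be any polynomial of degree at most $k$. Put $I=[0,1/(4k^2)]$ and $X=\{1/t:4k^2\le t\le16k^4,\ t\in\mathbb N\}$. Markov's polynomial inequality gives $\max_I|p'|\le8k^4\max_I|p|$. Every point of $I$ is within $1/(16k^4)$ of $X$, so $\max_I|p|\le2\max_X|p|$. Consequently,

$$|p(0)-p(k^{-5})|\le\frac{16}k\max_X|p|.$$

By Hahn–Banach there are weights $\nu_t$ with $\sum|\nu_t|\le16/k$ such that $p(0)-p(k^{-5})=\sum_t\nu_t\,p(1/t)$ for all such $p$. Taking $p=1$ shows that $\nu^+$ and $\nu^-$ have the same mass, at most $8/k$. Set

$$\mathcal P_{+1}\propto\mathcal D_\infty+\sum_t\nu_t^-\mathcal D_t,\qquad\mathcal P_{-1}\propto\mathcal D_{k^5}+\sum_t\nu_t^+\mathcal D_t.$$

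These laws agree on any $k$ values of $g$, hence on any $k$ shares. Each fails to encode its bit with probability at most $8/k+e^{-n/200}\le9/k$. □

### B.5 Proof of Theorem 5.3

Fix the constants

$$\delta=10^{-4},\qquad\Lambda=200,\qquad\eta=\frac\delta{1+\lambda},\qquad\rho=\Big(\frac\eta{8\Lambda}\Big)^2.$$

Thus $\rho=[C_0(1+\lambda)]^{-2}$ with $C_0=8\Lambda/\delta$.

**The tree.** Let $k_*\ge2^{13}$ be a large absolute power of two, and choose the least $l_0\ge1$ with $\pi^{2^{l_0}}\le k_*^{-13}$. Levels $1,\dots,l_0$ use the parity sharing. Each level $l>l_0$ uses Lemma B.5 with privacy $k_l$, where $k_{l_0+1}=k_*$ and $k_{l+1}=2^{k_l}$. Let $m_l$ be the size of the sharing at level $l$.

Build a tree of height $L\ge l_0$ in which each node of level $l$ has $m_l$ children. It has $n_L=m_1\cdots m_L$ leaves. Every node $v$ carries a bit $s_v\in\{\pm1\}$. Starting from the root, each node draws the bits of its children from $\mathcal P_{s_v}$. The leaf bits will be the unknown labels.

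*Soundness.* Call every leaf *sound*. Call an internal node sound if the bits of its children encode its own bit and at most a fraction $\delta$ of its children are unsound. Parity nodes are always sound. We claim that any node is unsound with probability at most $\delta/2$, whatever its bit. Given their bits, the subtrees of the children are independent. So induction and Hoeffding's inequality bound this probability by $9/k_l+e^{-m_l\delta^2/2}$, which is at most $\delta/2$ for large $k_*$.

*Privacy.* Call a leaf *compromised* if it is exposed. Call an internal node compromised if the number of its compromised children exceeds the privacy of its sharing. This depends only on the exposure pattern.

Given a pattern in which $v$ is not compromised, the exposed bits below $v$ have a law that does not depend on $s_v$. Indeed, by induction, the subtrees of the uncompromised children contribute factors that do not depend on their bits. The bits of the remaining children have a joint law that does not depend on $s_v$.

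Let $\gamma_l$ be the probability that a node of level $l$ is compromised. Then $\gamma_{l_0}=\pi^{2^{l_0}}$. For $l>l_0$, a union bound and induction give

$$\gamma_l\le(m_l\gamma_{l-1})^{k_l+1}\le k_l^{-k_l}\le k_{l+1}^{-13}.\tag{8}$$

**A network on the tree.** We define *units* $j$, each with a mass $\mu_j$, and a matrix $W$ indexed by units. Each node of level $l$ is a unit of mass $\bar\mu_l=\rho^{2l}n_l$, where $n_0=1$. An internal node $v$ of level $l$ also owns $m=m_l$ *hidden* units of mass $\rho\bar\mu_{l-1}$ and one *anchor* of mass $m\bar\mu_{l-1}$.

For a vector $a$, write $a_{\rm ch}$, $a_{\rm hid}$ and $a_{\rm anc}$ for its entries on the children, hidden units and anchor of $v$. Set

$$(Wa)_{\rm hid}=\Lambda\big(Ha_{\rm ch}-\tfrac12a_{\rm anc}\mathbf 1\big),\qquad(Wa)_v=\Lambda\big(\operatorname{mean}(a_{\rm hid})+\tfrac{13}{16}a_{\rm anc}\big).$$

The rows of $W$ at leaves and anchors are zero.

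In the inner product weighted by $\mu$, each of the four terms above is a direct sum over nodes and has norm at most $\Lambda\sqrt\rho$. Hence $\|W\|\le\eta/2$. The adjoint $W^*$ in this inner product is

$$(W^*a)_{\rm ch}=\Lambda\rho H^\top a_{\rm hid},\qquad(W^*a)_{\rm hid}=\Lambda\rho\,a_v\mathbf 1,\qquad(W^*a)_{\rm anc}=-\tfrac12\Lambda\rho\operatorname{mean}(a_{\rm hid})+\tfrac{13}{16}\Lambda\rho^2a_v,\tag{9}$$

and it is zero at the root.

**The network as a logistic regression.** The operator $\eta I-W-W^*$ is self-adjoint with spectrum in $[0,2\eta]$. Therefore

$$K=(\eta I-W-W^*)\operatorname{diag}(\mu)^{-1}$$

is symmetric and positive semidefinite. Choose vectors $\xi_j$ with Gram matrix $K$. They satisfy $\sum_j\mu_j\xi_j\xi_j^\top\preceq2\eta I$ and $\|\xi_j\|^2=\eta/\mu_j$.

With $\mathbf x(j)=2\sqrt{\lambda N}\,\xi_j$, create the following training points.

- A leaf $j$ is one point at $\mathbf x(j)$, with weight one and label $(1+s_j)/2$. Put $\bar y_j=s_j$.
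- An anchor $j$ is $2\lceil\mu_j\rceil$ points at $\mathbf x(j)$, all labeled 1. Put $\bar y_j=1$.
- Any other unit $j$ is $\lceil\mu_j\rceil$ points at each of $\pm\mathbf x(j)$, all labeled 1. Put $\bar y_j=0$.

The points of unit $j$ have equal weights summing to $\mu_j$. Assumption 1(ii) holds because $8\lambda\eta\le1$. There are at most $4n_L$ units other than leaves, with total mass at most $2n_L$. So a tree uses at most $13n_L$ points, and at most that many dimensions.

Let $w$ be the fitted model. Put $\theta=\sqrt{\lambda N}\,w$, $z_j=\langle\theta,\xi_j\rangle$ and $a_j=\bar y_j-\tanh z_j$. The logistic stationarity condition is $\theta=\sum_j\mu_ja_j\xi_j$. Hence

$$-z=Wa+W^*a-\eta a,\qquad a=\bar y+\tanh(-z).\tag{10}$$

The term $Wa$ is the computation we want. The other two terms are feedback forced by convexity, and the next lemma shows that they do not accumulate with depth.

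**Lemma B.6** (The fitted model decodes the tree). *A root $v$ satisfies $|z_v|\le3\Lambda$. If it is sound, then $-s_vz_v\ge\Lambda/32$.*

*Proof.* We have $|a_j|\le2$ at leaves and anchors, and $|a_j|\le1$ elsewhere. This gives the first claim.

By Equation 9, $|(W^*a)_j|\le2\Lambda\rho\le\eta$ at hidden units and anchors. In particular, $|a_{\rm anc}-1|\le3\eta$. Call a node $v$ *quiet* if $|(W^*a)_v|\le\eta$. The root is quiet. Over the children of any node, $W^*a$ has root mean square at most $\Lambda\rho\le\eta^2$. So at most a fraction $\eta^2\le\delta$ of them are not quiet.

We show by induction that every sound and quiet node has $|a_v-s_v|\le3\delta$. For a leaf this follows from Equation 10.

Let $v$ be internal, and let $\mathbf s$ be the bits of its children. All but a fraction $2\delta$ of the children are sound and quiet, and every child has error at most 2. So the entries of $a_{\rm ch}-\mathbf s$ have mean square at most $9\delta^2+8\delta\le9\delta$. Since $\|H\|\le1$, at most a fraction $144\delta$ of the entries of $H(a_{\rm ch}-\mathbf s)$ exceed $1/4$ in magnitude.

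At every other hidden unit $j$, the quantity $-z_j/\Lambda$ is within $\frac14+4\eta\le\frac38$ of $(H\mathbf s)_j-\frac12$. As $(H\mathbf s)_j$ is an integer, $a_j$ is within $1-\tanh(\Lambda/8)\le\delta$ of the sign of $(H\mathbf s)_j-\frac12$. Thus $\operatorname{mean}(a_{\rm hid})$ is within $289\delta$ of $2P(\mathbf s)-1$, and

$$\Big|-\frac{z_v}\Lambda-\Big(2P(\mathbf s)-\frac3{16}\Big)\Big|\le289\delta+5\eta<\frac1{32}.$$

Because $\mathbf s$ encodes $s_v$, we have $s_v(2P(\mathbf s)-\frac3{16})\ge\frac1{16}$. Hence $-s_vz_v\ge\Lambda/32$, and $|a_v-s_v|\le1-\tanh(\Lambda/32)\le\delta$. □

**Two providers.** Put $d_0=26\cdot2^{l_0}$. Let $L\ge l_0$ be the largest integer with $26n_L\le d$, and let $T=\lfloor d/(26n_L)\rfloor$. Then

$$L\le l_0+\log^*d,\qquad T<m_{L+1},\qquad Tn_L\ge d/52.$$

Draw a uniform bit $s$. Give provider 1 a set of $T$ trees with root bit $s$, and provider 2 a set of $T$ trees with root bit $-s$. The trees are independent given $s$ and lie in mutually orthogonal subspaces. Pad to $N$ points with zero features and label 1.

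Use $Q=2$ queries, both scored by $\psi(t)=-\log(1+e^{-t})$. Query $p$ is the unit vector $-\sqrt{\bar\mu_L/(\eta T)}\sum_v\xi_v$, summed over the roots of provider $p$. Its score is

$$t_p=\sqrt{\frac{\bar\mu_LT}{\lambda\eta N}}\cdot\frac1T\sum_v(-z_v).$$

By Markov's inequality, with probability at least $0.98$ each provider has at most a fraction $1/200$ of unsound roots. On this event Lemma B.6, $\lambda\eta\le1$ and $\Lambda(\frac{199}{6400}-\frac3{200})>1$ give

$$st_1\ge\Gamma,\qquad-st_2\ge\Gamma,\qquad\Gamma:=\sqrt{\bar\mu_LT/N}\ge\rho^{\,l_0+\log^*d}\sqrt{\frac d{52N}}.$$

By orthogonality the game is additive, so $\phi_p=\frac12(\psi(t_p)-\psi(0))$. The function $\psi$ is increasing and $\psi(\Gamma)-\psi(-\Gamma)=\Gamma$. On the same event, therefore,

$$s\,(\phi_1-\phi_2)\ge\Gamma/2.\tag{11}$$

By Equation 8 and the choice of $l_0$, some root is compromised with probability at most $2T\gamma_L\le2/k_{L+1}\le0.01$. Otherwise, conditionally on the exposure pattern, the log is independent of $s$. So any rule names the provider whose root bit is $-1$ with probability at least $0.495$.

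With probability at least $0.475$, the rule does so and Equation 11 also holds. By averaging, some fixed label vector $y$ satisfies Equation 11 and makes the rule fail with probability at least $0.47$. Take $r=y$. □

**Remark B.7** (Unweighted logistic regression). For $\pi\le\pi_0(\lambda)$ and $d\ge d_0(\lambda)$, all weights can be one, with changed constants. Decrease $\rho$ to the reciprocal of a power of two, omit the parity levels, and take $k_*\ge1/\rho$. Multiply all masses by $2/\rho$. Every mass is then an even integer, so unit $j$ can consist of $\mu_j$ points of weight one. A leaf now has $2/\rho$ copies of its label and is compromised with probability at most $2\pi/\rho$. Equation 8 holds once $2\pi/\rho\le k_*^{-13}$, and the number of points per tree grows by at most a constant factor.

### B.6 Proof of Theorem 5.1

For the upper bound, apply Theorem 5.2 with $\hat\pi_i=\varepsilon=\pi$, $\hat m=0$ and $\beta=0$.

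For the lower bound, apply Theorem 5.3 to the rule that names the provider with the larger estimate. Whenever that rule fails, one of the two estimates is off by at least $\Gamma/4$. One of them therefore has mean squared error at least $0.47\,\Gamma^2/32$. □

### B.7 Proof of Proposition 5.4

Let $y'$ be an independent copy of $y$. The coordinates of $v-y'$ are independent, have means $b_i$, and are at most $1/\varepsilon$ in magnitude. Hence

$$\mathbb E\|A(v-y')\|^2\le N\max_ib_i^2+d/\varepsilon^2.$$

Equation 5, Jensen's inequality in $y'$ and Minkowski's inequality give the upper bound.

For the lower bound, take $\Psi(z)=z^2/2$, unit weights and a single provider. For $i\le d$, let $\mathbf x_i$ be $\sqrt N$ times the $i$th basis vector, and let all other features be zero. Take $Q=d$ queries equal to $\sqrt d$ times the basis vectors. Query $q$ then has score $t_1y_q$, where $t_1=\sqrt{d/N}/(1+\lambda)$.

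With $\psi_q(t)=-\operatorname{dist}(t,[0,t_1])$, the oracle value is zero. Choose $r_i\in\{0,1\}$ with $|r_i-\hat m_i|\ge\frac12$. With probability $\pi$, the label $v_i$ lies outside $[0,1]$ by at least $(1/\pi-1)/2$. So the expected plug-in value is at most $-(1-\pi)t_1/2$. □

### B.8 Proof of Proposition 5.5

Let $N=2n+1$, $\Psi(z)=\frac12\max(z,0)^2$ and $u=w$, with unit weights. A set $A$ of $n$ points has feature $1/\sqrt2$, and a set $B$ of $n$ points has feature $-1/\sqrt2$. All of these have label 1. The last point has feature $\sqrt{N/2}$ and a fixed label $y_0\in\{0,1\}$. Assumption 1 holds.

Suppose a coalition has $n_A$ points of $A$, $n_B$ points of $B$ and $\iota\in\{0,1\}$ copies of the last point. Then $Nw=h/D$, where

$$h=\frac{n_A-n_B+\iota y_0\sqrt N}{\sqrt2},\qquad D=\begin{cases}\lambda+n_A/(2N)+\iota/2,&h\ge0,\\ \lambda+n_B/(2N),&h<0.\end{cases}$$

Adding a point of $A$ changes $Nw$ by a uniformly bounded amount. Unless $h\in(-1,0)$, that amount is $1/(\sqrt2D)+O((1+|h|)/N)$.

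By Owen's (1972) formula, a Shapley value is the integral over $t\in[0,1]$ of the expected marginal contribution when every other point is present independently with probability $t$. Fix $t\in(0,1)$. Then $n_A/N$ and $n_B/N$ tend to $t/2$, and $(n_A-n_B)/\sqrt N$ converges in law to $\mathcal N(0,t(1-t))$.

Let $\Phi$ be the normal distribution function. By dominated convergence, the totals $\sum_{i\in A}\phi_i$ for $y_0=0$ and $y_0=1$ differ in the limit by

$$\frac1{2\sqrt2}\int_0^1t\left(\Phi\Big(\frac1{\sqrt{t(1-t)}}\Big)-\frac12\right)\left(\frac1{\lambda+t/4}-\frac1{\lambda+t/4+1/2}\right)dt>0.$$

With probability $1-\pi$ the last point is unexposed and the two logs coincide. For one of the two labels, any estimator therefore has $L^2$ error at least $\frac12\sqrt{1-\pi}$ times the difference between the totals. □
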